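# A log-Hölder threshold for an on-line learning model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson (2001) proved that his 0-temperature learning process with decreasing steps converges in probability to the best student when the sets of correctly answered inputs are nested. He left open the case of a general 0-1 error function. We show that the theorem does not extend to it. In every dimension $d\ge2$, at every noise level $p<1/2$, and for steps $bn^{-1/(d+2)}$ with a suitable $b$, we construct an error function which satisfies his continuity assumption and has a quadratic global error with a positive minimum. For this function every state, including the worst, is the limit in probability of a subsequence of the process.

We also locate the threshold. Suppose that students at distance $t$ disagree with probability at most $(\kappa+o(1))/\log(1/t)$. Under Mendelson's hypotheses on the steps and the global error, on a convex domain and with an inward boundary condition, the limiting excess error is almost surely at most $16(d+3)\kappa/(1-2p)$. For $d\geq 2$ our examples attain the order $\min\{1,\kappa/(1-2p)\}$.

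**Key Words:** Supervised Learning, Markov Processes, Stochastic Approximation, Homogenization

# 1 Introduction

An on-line student sees one input at a time and never observes its global error. In the on-line Gibbs algorithm of Kim and Sompolinsky (1996, 1998), and in the variant of Mendelson (2001), a student which is told that it is wrong moves to a nearby state that answers the current input correctly. Such a move may spoil the answers to other inputs. The question is whether the student nevertheless learns as the steps decrease.

Theorem 3.1 in Mendelson (2001) gives a positive answer in one case. There the states lie in $\mathbb R^d$, the global error is $C^2$ with a unique critical point, the steps belong to $\ell_{d+3}\setminus\ell_{d+2}$, and the sets of correctly answered inputs are nested intervals. With nested sets, a move which corrects one answer spoils no other. The last paragraph of that paper raises the possibility that the theorem is false without this structure. We know of no later work which decides the matter.

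We show that it is false, even for a teacher who makes no mistakes. We also show how much continuity restores it. If the probability that two students at distance $t$ disagree is $o(1/\log(1/t))$, then nesting may be dropped and, under a boundary condition, the convergence is almost sure. If $o$ is replaced by $O$, convergence in probability may fail.

Section 2 contains the model and the two theorems. The convergence theorem is proved in Section 3 and the example is constructed in Section 4. Section 5 discusses related work and the origin of the methods, and Section 6 lists what remains open.

We use the following notation. The state space $X\subset\mathbb R^d$ is a convex body, $\mu$ is the normalized Lebesgue measure on $X$, and $B_\lambda(x)=\{y\in X:|y-x|\le\lambda\}$. The inputs form a probability space $(V,\nu)$. For a function $\phi$ and a pair of states $x,y$ we write $[\phi]=\phi(y)-\phi(x)$. The norm of $L_2(\mu)$ is $\|\cdot\|_2$, and $\mathcal P$ is the law of the orbits.

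# 2 The model and the main results

Let $\mathcal E:X\times V\to\{0,1\}$ be a measurable error function and put $C_x=\{v:\mathcal E(x,v)=0\}$. Set $f(x)=\nu(C_x)$, so that the global error is $\mathbb E_g=1-f$. Define

$$D(x,y)=\nu(C_x\triangle C_y),\qquad \omega(t)=\sup_{|x-y|\le t}D(x,y),\qquad \kappa(\mathcal E)=\limsup_{t\to0}\,\omega(t)\log\frac1t .$$

The teacher errs with probability $0\le p<1/2$, and we put $\beta=1-2p$. In the 0-temperature process of Mendelson (2001, Section 3), the student $x$ stays in place with weight $a(x)=p+\beta f(x)$. It moves to $y\in B_{\lambda_n}(x)$ with density proportional to

$$q(x,y)=(1-p)\nu(C_y\setminus C_x)+p\,\nu(C_x\setminus C_y)=\tfrac12D(x,y)+\tfrac\beta2[f].\tag{2.1}$$

Thus $X_1$ has law $\mu$, and the $n$-th transition operator is

$$G_n\phi(x)=\phi(x)+\frac1{c_n(x)}\int_{B_{\lambda_n}(x)}q\,[\phi]\,d\mu(y),\qquad c_n(x)=a(x)+\int_{B_{\lambda_n}(x)}q\,d\mu(y).\tag{2.2}$$

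Note that $|[f]|\le D$ and $0\le q\le D$. The nested case is $D=|[f]|$. Put $\rho_n=\lambda_n^{d+2}$.

**Assumption 2.1** *The function $f\in C^2(X)$ is positive. It has a unique critical point $o$, which is its only maximum point. Almost everywhere on $\partial X$ we have $\langle\nabla f,\mathbf n\rangle\le0$, where $\mathbf n$ is the outer normal. Further, $\omega(t)\to0$ as $t\to0$, the steps $\lambda_n$ decrease to $0$, and $\sum\rho_n=\infty$.*

Since $D$ is a pseudometric, $\omega(t)\to0$ is equivalent to Mendelson's continuity assumption. Convexity and the boundary condition do not appear in his statement. We use them to handle balls which meet $\partial X$.

Our main result is the following example.

**Theorem 2.2** *For every $d\ge2$ there is $\varepsilon_d>0$, and for every $0\le p<1/2$ there is $b=b(d,p)>0$, with the following property. Let $X$ be the unit ball of $\mathbb R^d$, let $\lambda_n=bn^{-1/(d+2)}$ and let $\kappa>0$. Then there is a 0-1 error function on $X\times[0,1]$ with*

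$$\mathbb E_g(x)=\tfrac14+\tfrac12|x|^2,\qquad \kappa(\mathcal E)\le\kappa,$$

*such that every $z\in X$ with $\mathbb E_g(z)-\mathbb E_g(0)\le\varepsilon_d\kappa/\beta$ is the limit in probability of $(X_n)$ along a deterministic subsequence.*

These examples satisfy Assumption 2.1, and their steps lie in $\ell_{d+3}\setminus\ell_{d+2}$. None of them converges in probability. If $\kappa\ge\beta/(2\varepsilon_d)$, the conclusion applies to every state.

**Theorem 2.3** *Under Assumption 2.1, in any dimension, the following hold almost surely.*

- a. $\displaystyle\sum_{i\le n}\rho_i|X_i-o|\Big/\sum_{i\le n}\rho_i\to0$.
- b. $\displaystyle\limsup_n\big(\mathbb E_g(X_n)-\mathbb E_g(o)\big)\le\frac{16}\beta\limsup_n\,\omega(\lambda_n)\log n$.

*If $(\lambda_n)\in\ell_{d+3}$, the right side in (b) is at most $16(d+3)\kappa(\mathcal E)/\beta$. If moreover $\kappa(\mathcal E)=0$, then $X_n\to o$ almost surely.*

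So for $d\geq2$, among the processes satisfying Assumption 2.1 with $(\lambda_n)\in\ell_{d+3}$ and $\kappa(\mathcal E)\le\kappa$, the worst limiting excess error is of order $\min\{1,\kappa/\beta\}$. The constants depend only on $d$. By part (a), Theorem 2.2 cannot be strengthened to convergence of the whole sequence to a wrong state.

In the nested case $\kappa(\mathcal E)=0$. Hence, under our conditions on the domain, Mendelson's convergence in probability for $p>0$ is in fact almost sure.

# 3 Proof of the convergence theorem

The term $D/2$ in (2.1) may dominate the mean step, so we cannot use $f$ as a pointwise Lyapunov function. Instead we use the symmetry of $D$ in a weighted $L_2$ estimate, following the method of Davies (1987). In this section all time indices are large, and $C$ denotes constants which do not depend on them or on the parameter $\theta$ below. Let $\pi_n$ be the density of $X_n$.

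**Lemma 3.1** *For every $x\in X$:*

1. $\int_{B_{\lambda_n}(x)}[f]\,d\mu(y)\ge-C\rho_n$, *where $C$ depends only on $X$ and $f$.*
2. $\int_{B_{\lambda_n}(x)}[f]^2d\mu(y)\ge C^{-1}\rho_n|\nabla f(x)|^2-C\lambda_n^2\rho_n$.
3. $\pi_n\le Cn$ *and* $\prod_n\sup_X(c_n/c_{n+1})<\infty$.

**Proof:** Write $B=B_{\lambda_n}(x)$ and $[f]=\langle\nabla f(x),y-x\rangle+O(\lambda_n^2)$. By the divergence theorem,

$$\int_B\langle\nabla f(x),y-x\rangle\,dy=\int_{B\cap\partial X}\frac{|y-x|^2-\lambda_n^2}2\,\langle\nabla f(x),\mathbf n(y)\rangle\,dS(y).$$

The last inner product is at most $C\lambda_n$, and the convex set $B$ has surface area $O(\lambda_n^{d-1})$. This gives the first claim. The second holds because $B$ contains a ball of radius $\lambda_n/C$. For the third, note that $c_n\ge\min a>0$, that $\pi_{n+1}\le\pi_n+C$, and that $0\le c_n-c_{n+1}\le C(\lambda_n^d-\lambda_{n+1}^d)$. ■

For $1\le\theta\le\beta/(8\omega(\lambda_n))$ define

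$$U_n(x)=\frac{\beta\theta}8\int_{B_{\lambda_n}(x)}[f]^2d\mu(y),\qquad \mathcal T_n\phi=\Big(1+\frac{U_n}{c_n}\Big)e^{\theta f}G_n(e^{-\theta f}\phi).$$

**Lemma 3.2** *For every bounded $w\ge0$,*

$$\int(\mathcal T_n(1+w)-1)^2c_n\,d\mu\le(1+C\rho_n)\int w^2c_n\,d\mu+C\theta^2\rho_n .$$

**Proof:** Drop the index $n$ and put $\phi=1+w$. Double integrals are taken over pairs with $|x-y|\le\lambda$, and $\mathcal D=\iint D[w]^2$. We have $e^{\theta f}G(e^{-\theta f}\phi)=\phi+A/c$, where

$$A(x)=\int_{B_\lambda(x)}\Big(q[w]+q(e^{-\theta[f]}-1)\phi(y)\Big)d\mu(y).$$

Since $\theta|[f]|\le1/8$, and $0\le e^{-t}-1+t\le t^2$ for $|t|\le1$,

$$q(e^{-\theta[f]}-1)=-\tfrac\theta2D[f]-k(x,y),\qquad \tfrac38\beta\theta[f]^2\le k\le\tfrac12\beta\theta[f]^2\le\tfrac1{16}D .$$

Hence $\int wA\,d\mu$ is a sum of four terms. Exchanging $x$ and $y$ in the first three, we get

$$\begin{aligned}
\tfrac12\iint Dw(x)[w]&=-\tfrac14\mathcal D,\\
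\tfrac\beta2\iint[f]w(x)[w]&=-\tfrac\beta2\iint w(x)^2[f]\le C\rho\|w\|_2^2,\\
-\tfrac\theta2\iint D[f]w(x)(1+w(y))&=\tfrac\theta4\iint D[f][w]\le\tfrac1{16}\mathcal D+C\theta^2\rho,\\
-\iint kw(x)(\phi(x)+[w])&\le-\tfrac12\iint kw(x)\phi(x)+\tfrac12\iint k[w]^2\le-\int Uw\phi\,d\mu+\tfrac1{32}\mathcal D .
\end{aligned}$$

The second line uses Lemma 3.1. Therefore

$$\int w(A+U\phi)\,d\mu\le-\tfrac18\mathcal D+C\rho(\|w\|_2^2+\theta^2).\tag{3.1}$$

Next, $U\le C\lambda^{d+1}$ and $|A(x)|\le2\int_{B_\lambda(x)}D|[w]|\,d\mu(y)+C\lambda^{d+1}\phi(x)$. By the Cauchy–Schwarz inequality,

$$\|A\|_2^2+\|U\phi\|_2^2\le C\lambda^d\mathcal D+C\rho\|\phi\|_2^2.\tag{3.2}$$

Finally, $\mathcal T\phi-1=w+(A+U\phi+UA/c)/c$. Expand the square and apply (3.1) and (3.2). For small $\lambda$ the coefficient of $\mathcal D$ is negative, and the claim follows. ■

**Lemma 3.3** *There is $\epsilon_0>0$ for which the following holds. Let $k<n$, $1\le\theta\le\beta/(8\omega(\lambda_k))$ and $t=\sum_{i=k}^{n-1}\rho_i$. Put*

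$$R_{k,j}=f(X_k)-f(X_j)+\epsilon_0\sum_{i=k}^{j-1}\rho_i|\nabla f(X_i)|^2 .$$

*Then for every $\eta>0$, $\ \mathcal P\{\max_{k\le j\le n}R_{k,j}\ge\eta\}\le C\theta k^{1/2}e^{Ct-\theta\eta}$.*

**Proof:** Set $\phi_n=1$ and $\phi_j=\max\{1,\mathcal T_j\phi_{j+1}\}$ for $k\le j<n$. Then $(\phi_j-1)^2\le(\mathcal T_j\phi_{j+1}-1)^2$. Iterating Lemma 3.2 and using Lemma 3.1(3), we obtain $\|\phi_k\|_2\le C\theta e^{Ct}$. The sequence

$$M_j=\phi_j(X_j)\,e^{\theta(f(X_k)-f(X_j))}\prod_{i=k}^{j-1}\Big(1+\frac{U_i}{c_i}(X_i)\Big)$$

is a nonnegative supermartingale, and $\mathbb EM_k\le\|\phi_k\|_2\|\pi_k\|_2\le C\theta k^{1/2}e^{Ct}$.

Since $D\ge|[f]|$ and $f$ is not constant, $\omega(\lambda_i)\ge\lambda_i/C$, and so $\theta\lambda_i\le C$. Thus Lemma 3.1(2) gives $\log(1+U_i/c_i)\ge\epsilon_0\theta\rho_i|\nabla f|^2-C\rho_i$. It follows that $M_j\ge e^{\theta R_{k,j}-Ct}$, and the maximal inequality for supermartingales completes the proof. ■

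**Proof of Theorem 2.3:** For (a), fix $\theta\ge1$ and then a $k$ to which Lemma 3.3 applies. For each integer $l$, use the lemma with the largest $n$ for which $t\le l$, and with $\eta=(C+1)l/\theta$. By the Borel–Cantelli lemma, almost surely

$$\limsup_n\frac{\sum_{i\le n}\rho_i|\nabla f(X_i)|^2}{\sum_{i\le n}\rho_i}\le\frac{C+1}{\epsilon_0\theta}.$$

Since $\theta$ is arbitrary and $o$ is the only critical point, (a) follows.

For (b), let $\eta$ exceed the right side. Then $\theta=2\eta^{-1}\log k$ is admissible for large $k$. Given $\epsilon>0$, choose $t_0$ such that $\epsilon_0t_0|\nabla f|^2\ge\eta+2$ on $\{f\le f(o)-\epsilon\}$. For $t\le t_0+1$ the bound of Lemma 3.3 is $O(k^{-3/2}\log k)$. So almost surely $R_{k,j}<\eta$ whenever $k$ is large and $\sum_{i=k}^{j-1}\rho_i\le t_0+1$.

For a large $j$, choose $k$ for which this sum lies in $[t_0,t_0+1]$. Since $R_{k,j}<\eta$, some $k'\in[k,j)$ satisfies $f(X_{k'})>f(o)-\epsilon$. Now $R_{k',j}<\eta$ gives $f(X_j)>f(o)-\epsilon-\eta$, which proves (b).

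If $(\lambda_n)\in\ell_{d+3}$, monotonicity gives $n\lambda_n^{d+3}\le C$. Hence $\log n\le(d+3)\log(1/\lambda_n)+C$, and the last assertions follow. ■

# 4 The example

From now on $d\ge2$, $X$ is the unit ball and $f(x)=\frac34-\frac12|x|^2$. Let $\gamma\ge16$ be a large constant which depends only on $d$. The proof imposes finitely many lower bounds on it. Put

$$\alpha=\frac1{(d+2)\gamma},\qquad b^{d+2}=\frac{2(d+2)a(0)\alpha}\beta,\qquad \tau_n(x)=\frac{\beta\rho_n}{2(d+2)c_n(x)}=\frac\alpha n\,\frac{a(0)}{c_n(x)} .$$

Then $\lambda_n=bn^{-\gamma\alpha}$. Since $a(0)\geq1/2$ and $a(0)/3\le a\le a(0)$, for large $n$ we have

$$\frac\alpha{2n}\le\tau_n(x)\le\frac{3\alpha}n,\qquad \Big|\tau_n(x)-\frac\alpha n\Big|\le\tau_n(x)\big(|x|^2+2\lambda_n^d\big).\tag{4.1}$$

Along an orbit, $\tau_n$ stands for $\tau_n(X_n)$.

## 4.1 Patches

We first show how to change $D$ without changing $f$. Let $h\ge0$ be smooth and let $\ell>0$. Take a uniformly shifted cubic grid of side $\ell$, and color its cubes black or white by independent fair coins.

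The *patch* $(h,\ell)$ is the set of inputs $(t,\xi,i)$, where $t\in[0,2\beta\|h\|_\infty]$ carries Lebesgue measure, $\xi$ is the random coloring, and $i\in\{0,1\}$ carries counting measure. The student $x$ is correct on $(t,\xi,1)$ exactly when $t<2\beta h(x)$ and $x$ is black. It is correct on $(t,\xi,0)$ exactly when it is wrong on $(t,\xi,1)$.

The patch has mass $4\beta\|h\|_\infty$, and every student is correct on half of it. Its contribution to $D$ is

$$D_h(x,y)=\beta\big(h(x)+h(y)\big)S(y-x)+\beta\big(2-S(y-x)\big)|[h]|,\tag{4.2}$$

where $S(\zeta)=1-\prod_j(1-|\zeta_j|/\ell)_+$ is the probability that $x$ and $x+\zeta$ lie in different cubes.

Our error functions have three kinds of inputs:

- The interval $[0,1/2]$, on which $x$ is correct when $t\le(1-|x|^2)/2$.
- Finitely or countably many patches, of total mass less than $1/2$.
- The remaining mass, on half of which every student is correct and on half of which every student is wrong.

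Then $\nu(C_x)=f(x)$ and $D=|[f]|+\sum D_h$. The input space is standard Borel, so it may be replaced by $[0,1]$. Adding a patch of mass $\epsilon$ changes the law of $(X_1,\dots,X_n)$ by $O(n\epsilon)$ in total variation.

Call an error function *finite* if it has finitely many patches. In that case

$$D(x,x+\zeta)=O(|\zeta|),\qquad D(x,x+\zeta)-D(x,x-\zeta)=O(|\zeta|^2).\tag{4.3}$$

The second term of (4.2) also satisfies (4.3), with constants $O(\|h\|_{C^2})$ which do not depend on $\ell$.

Add one patch $(h,\ell)$ to a fixed finite error function, and put

$$s_n=\int_{|\zeta|\le\lambda_n}S(\zeta)\zeta_1^2\,d\zeta\Big/\int_{|\zeta|\le\lambda_n}\zeta_1^2\,d\zeta .$$

Apply Taylor's formula in (2.2), pairing $\zeta$ with $-\zeta$. The terms which satisfy (4.3) enter only the remainder, and $S$ is invariant under permutations and sign changes of the coordinates. Hence, for $|x|\le1-\lambda_n$,

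$$G_n\phi(x)-\phi(x)=\tau_n(x)\Big(s_n\operatorname{div}(h\nabla\phi)-\langle x,\nabla\phi\rangle+O\big(\lambda_n(1+\|h\|_{C^2})\|\phi\|_{C^3}\big)\Big),\tag{4.4}$$

$$\operatorname{Var}\big(\phi(X_{n+1})\mid X_n=x\big)\le\tau_n(x)\Big(2s_nh|\nabla\phi|^2+O\big(\lambda_n(1+\|h\|_{C^2})\|\phi\|_{C^3}^2\big)\Big).\tag{4.5}$$

The norms are taken on $B_{\lambda_n}(x)$, and the implied constants do not depend on $h,\ell,\phi$. The choice $h=0$ describes the finite error function itself. From the definition of $s_n$,

$$s_n\le\min\{1,d\lambda_n/\ell\},\qquad |s_{n+1}-s_n|\le1/n,\qquad s_n\ge1/2\ \text{ if }\lambda_n\ge2\sqrt d\,\ell .\tag{4.6}$$

## 4.2 The orbits of a finite error function

For a finite error function the orbits approach $0$ at the rate $n^{-\alpha}$. To make this precise, fix a large $k$ and put $\Pi_n=\prod_{j=k}^{n-1}(1-\tau_j)^{-1}$. By (4.1), $\Pi_{n+1}\le2(n/k)^{4\alpha}$. For a nonnegative sequence $\eta=(\eta_n)$ set

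$$\Sigma(\eta)=12\alpha\sum_{n\ge k}n^{-1}(n/k)^{8\alpha}\eta_n .$$

Comparison with an integral shows that for $k'\ge k$,

$$\Sigma\big((n/k)^{-\gamma\alpha}\mathbf 1_{n\ge k'}\big)\le\frac{25}\gamma(k'/k)^{-\gamma\alpha/2}.\tag{4.7}$$

**Lemma 4.1** *Let $(Y_n)_{n\ge k}$ be bounded random vectors adapted to the filtration $(\mathcal F_n)$ of the process, and let $\varsigma\ge k$ be a stopping time. Assume that for deterministic sequences $\eta,\eta'$, on $\{n<\varsigma\}$,*

$$|\mathbb E(Y_{n+1}|\mathcal F_n)-(1-\tau_n)Y_n|\le\tau_n\eta_n,\qquad \operatorname{Var}(Y_{n+1}|\mathcal F_n)\le\tau_n\eta_n' .$$

*Then $\sup_{k\le n\le\varsigma}|\Pi_nY_n-Y_k|\le\Sigma(\eta)+M$, where $\mathbb EM^2\le4\Sigma(\eta')$.*

*Also, on the event $\{\sup_{n\ge k}|\Pi_nX_n|\le2\}$ we have $|\log\Pi_n-\alpha\log(n/k)|\le5$ for all $n\ge k$.*

**Proof:** The increments of $\Pi_nY_n$ are $\Pi_{n+1}(Y_{n+1}-(1-\tau_n)Y_n)$, and $\Pi_{n+1}$ is $\mathcal F_n$-measurable. Sum their conditional means, and apply Doob's inequality to the remaining martingale. The last claim follows from (4.1), since $\sum\tau_j|X_j|^2\le4\sum\tau_j/\Pi_j\le4$ and the other errors tend to $0$ as $k\to\infty$. ■

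**Definition 4.2** Let $e$ be a unit vector, $T\ge1$ and $0<\epsilon<1$. An error function has property $\mathsf S(e,T,\epsilon)$ if there are $w>0$, $K\ge1$ and $n_0$ such that, with probability greater than $1-\epsilon$, all $n\ge n_0$ satisfy

$$w\le n^\alpha|\langle X_n,e\rangle|\le w\exp(T),\qquad n^\alpha|X_n|\le Kw.\tag{4.8}$$

The number $T$ measures the uncertainty in the time at which the student reaches a given small scale.

**Lemma 4.3** *For every $e$ and $\epsilon$, a finite error function has property $\mathsf S(e,T,\epsilon)$ for some $T$.*

**Proof:** Since $q(y,x)=q(x,y)-\beta[f]$, Lemma 3.1(1) gives

$$\pi_{n+1}(x)\le\Big\|\frac{\pi_n}{c_n}\Big\|_\infty\Big(a(x)+\int_{B_{\lambda_n}(x)}q(y,x)\,d\mu(y)\Big)\le\Big\|\frac{\pi_n}{c_n}\Big\|_\infty c_n(x)\Big(1+\frac{C_d\alpha}n\Big),$$

where $C_d$ depends only on $d$. By Lemma 3.1(3), $\|\pi_k\|_\infty=O(k^{C_d\alpha})$. For $\gamma>3C_d$ it follows that $\mathcal P\{|\langle X_k,e\rangle|\le2\lambda_k^{1/3}\}\to0$.

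By Theorem 2.3, $X_n\to0$ almost surely. So the first time $\varsigma\ge k$ at which $|X_n|>1/2$ is infinite with probability tending to $1$. By (4.4) and (4.5), Lemma 4.1 applies to $Y_n=X_n$ with $\eta_n,\eta_n'=O(\lambda_n)$, and both sums $\Sigma$ are $O(\lambda_k)$.

Therefore, with probability tending to $1$ as $k\to\infty$, all $n\ge k$ satisfy $|\langle\Pi_nX_n,e\rangle|\ge\lambda_k^{1/3}$ and $|\Pi_nX_n|\le2$. Fix a large $k$ and use the last claim of Lemma 4.1. ■

## 4.3 Proof of Theorem 2.2

The main step is to send the student back to a prescribed state by means of a single patch. Let $\omega_h$ be the modulus of $D_h$, defined in the same way as $\omega$.

**Proposition 4.4** *There is a constant $C_1=C_1(d)$ for which the following holds. Let a finite error function have property $\mathsf S(e,T,\epsilon)$, and let $z\perp e$ with $0<|z|<1$. Then one can add a patch of arbitrarily small mass, and find an arbitrarily large $n_*$, such that:*

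1. $\omega_h(t)\log(1/t)\le C_1\beta T|z|^2$ *for $0<t<1$.*
2. *The new process satisfies $\mathcal P\{|X_{n_*}-z|<\epsilon\}>1-\epsilon$.*
3. *If $|z|\le1/2$, the new error function has property $\mathsf S(z/|z|,12,\epsilon)$.*

We prove the proposition in Sections 4.4 and 4.5. To deduce the theorem we use it twice for each target. A short excursion first reduces $T$ to $12$, and a second excursion reaches the target.

**Proof of Theorem 2.2:** Put $\varepsilon_d=1/(24C_1)$ and $Q=\{z\in X:|z|^2/2\le\varepsilon_d\kappa/\beta\}$. Choose $z_k\in Q$ with $0<|z_k|<1$, so that every tail of $(z_k)$ is dense in $Q$. Start with no patches.

At stage $k$, Lemma 4.3 gives property $\mathsf S(z_k/|z_k|,T,2^{-k})$ for some $T$. Choose a nonzero $z'\perp z_k$ with $|z'|\le1/2$ and $C_1\beta T|z'|^2\le\kappa$. Proposition 4.4, applied to $z'$, yields property $\mathsf S(z'/|z'|,12,2^{-k})$. Applied again, now to $z_k$, it yields a time $n_k>n_{k-1}$ with

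$$\mathcal P\{|X_{n_k}-z_k|<2^{-k}\}>1-2^{-k}.$$

Number the patches consecutively and put $\varphi_i(t)=\omega_{h_i}(t)\log(1/t)$. Then $\varphi_i\le\kappa$, and $\varphi_i(t)\to0$ as $t\to0$ by (4.3). Let $t_0=1$. We take the mass of the $i$-th patch so small that:

- it is at most $2^{-i-2}$;
- the law of each previously selected $X_{n_k}$ changes by at most $2^{-i}$;
- $\varphi_i\le2^{-i}$ on $[t_{i-1},1)$.

Then we choose $0<t_i<t_{i-1}$ with $\varphi_i\le2^{-i}$ on $(0,t_i]$.

Consider the error function with all the patches. For each $t$, at most one index satisfies $\varphi_i(t)>2^{-i}$. Therefore

$$\omega(t)\log(1/t)\le t\log(1/t)+\kappa+\sum_i\min\{\varphi_i(t),2^{-i}\},$$

and $\kappa(\mathcal E)\le\kappa$ by dominated convergence. Moreover, $\mathcal P\{|X_{n_k}-z_k|\ge2^{-k}\}\le2^{1-k}$. Every point of $Q$ is a subsequential limit of $(z_k)$, so the theorem follows. ■

## 4.4 Construction of the patch

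By (4.4), $h$ acts as a conductivity. We arrange it in thin layers, so that the student diffuses along a family of curves and hardly at all across them. If the conductivity is $\sigma$ and the curves separate at the exponential rate $\theta$, a drift $\sigma\theta$ results. It lasts only while the curves have room to separate. A student which has come within distance $r$ of the optimum has $\log(1/r)$ units of such room, and so $\sigma$ of order $1/\log(1/r)$ suffices.

**Parameters.** Choose coordinates in which $z=me_1$ with $m=|z|$, and $e=e_2$. Let $w,K,n_0$ be as in Definition 4.2. All asymptotic notation now refers to a parameter $r\to0$. Implied constants may depend on all the fixed data, but exponents of $r$ will not depend on the error function or on $p,z,T,\epsilon$. Put

$$\iota=\frac{\min\{m,1-m,\epsilon\}}{100},\qquad L=\log\frac1r,\qquad\theta=\frac L{200mT},\qquad\sigma=\frac{4m}\theta,$$

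$$n_-=\Big\lfloor\Big(\frac{Kw}{2r}\Big)^{1/\alpha}\Big\rfloor,\quad n_+=\Big\lceil\Big(\frac{3Kw\exp(T)}r\Big)^{1/\alpha}\Big\rceil,\quad n_*=\lceil \exp(4/\alpha)\,n_+\rceil,\quad\ell=\frac{\lambda_{n_*}}{2\sqrt d}.$$

Then $\lambda_n=O(r^\gamma)$ for $n\ge n_-$, and $s_n\ge1/2$ for $n\le n_*$. By (4.1),

$$\sum_{n_-\le n<n_*}\tau_n\le21T,\qquad\sum_{n_+\le n<n_*}\tau_n\ge2.\tag{4.9}$$

**The curves.** On $\{x_2\ne0\}$ define

$$v=x_1-2K|x_2|,\qquad u=\log|x_2|-\theta v,\qquad Z=(1+2K\theta|x_2|,\ \theta x_2,\ 0,\dots,0).$$

Direct computation gives $|\nabla u|\ge1/|x_2|$ and

$$\langle Z,\nabla v\rangle=1,\quad\langle Z,\nabla u\rangle=0,\quad\operatorname{div}Z=\theta,\quad\langle x,\nabla v\rangle=v,\quad\langle x,\nabla u\rangle=1-\theta v.\tag{4.10}$$

Let $P$ be the orthogonal projection onto $(\nabla u)^\perp$.

**The function $h$.** Call a function *tame* if it and its derivatives are $O(r^{-A})$, with $A$ depending only on the order of the derivative. Choose tame cut-off functions with values in $[0,1]$ as follows.

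- $\chi_1$ equals $1$ on $[-r,m]$, vanishes outside $[-r-r^2,m+\iota]$, and is nondecreasing on $(-\infty,m]$. On $[0,\infty)$ it does not depend on $r$.
- $\chi_2$ equals $1$ on $[r^2,r^{1/2}]$ and vanishes outside $[r^2/2,2r^{1/2}]$. The function $|t\chi_2'(t)|$ is bounded by an absolute constant.

Put $g=\sigma\chi_1(v)\chi_2(|x_2|)|Z|^2$. This is a smooth function on $\mathbb R^d$ which depends only on $x_1,x_2$. On its support $|Z|=1+o(1)$. Since $Z$ and $\nabla u$ are orthogonal and span the $(x_1,x_2)$-plane,

$$gP\nabla\phi=\sigma\chi_1\chi_2\langle Z,\nabla\phi\rangle Z+g\sum_{j\ge3}(\partial_j\phi)e_j.\tag{4.11}$$

Let $\chi_3$ be a tame cut-off which equals $1$ within distance $r^3$ of $\operatorname{supp}g$ and vanishes beyond distance $2r^3$. Fix a smooth 1-periodic function $0\le H_0\le3$ of mean $1$ which vanishes on $[0,1/2]$. Our patch is $(h,\ell)$, where

$$h=\delta\chi_3+g\,H_0(Nu),\qquad\delta=r^{A_1},\quad N=r^{-A_2}.$$

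The constants $A_1$, $A_2$ and $\gamma$ are chosen in this order in the next proof. For small $r$, and some $A_3$ which does not depend on $\gamma$,

$$h\le4\sigma,\qquad\|h\|_{C^2}=O(r^{-A_3}),\qquad\operatorname{supp}h\subset\{v\ge-r-2r^2\}.\tag{4.12}$$

**Test functions.** These are the coordinates $x_1,\dots,x_d$ and the three functions $v$, $u$ and $\psi(v)$, where $\psi(0)=0$ and $\psi'=1/(r+m\chi_1)$. The last three are tame on $X\cap\{|x_2|\ge r^2/8\}$. Statements about them are made only at points with $|x_2|\ge r^2/4$.

**Lemma 4.5** *Let $\phi$ be a test function. There are functions $\phi_n$, for $n_-\le n\le n_*$, and $\hat\phi$, all equal to $\phi+O(r)$, such that the following hold for $|x|\le1-\lambda_n$.*

1. *For $n_-\le n<n_*$,*
$$G_n\phi_{n+1}-\phi_n=\tau_n\big(b_n^\phi+O(r)\big),\qquad\text{where }\ b_n^\phi=s_n\operatorname{div}(gP\nabla\phi)-\langle x,\nabla\phi\rangle .$$
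2. *If $\phi$ is a coordinate and $n\ge n_*$, then $G_n\hat\phi-\hat\phi=\tau_n\big(b_n^\phi+O(r^{1/3})\big)$.*

*Given $X_n=x$, the variance of $\phi_{n+1}(X_{n+1})$ in the first case, and of $\hat\phi(X_{n+1})$ in the second, is at most $\tau_n\big(2s_ng|P\nabla\phi|^2+O(r)\big)$.*

**Proof:** We use the two-scale expansion for a layered medium (see Bensoussan, Lions and Papanicolaou (1978)), keeping track of the errors. Put $H(x,t)=\delta+g(x)H_0(t)$ and $H_*=(\int_0^1H^{-1}dt)^{-1}$. Then $\delta\le H_*\le2\delta$. Since $g\ge0$ on $\mathbb R^d$, we have $|\nabla g|^2\le2g\|\nabla^2g\|_\infty$. Together with $H^2\ge\delta^{3/2}(gH_0)^{1/2}$, this gives

$$|\nabla H_*|=H_*^2|\nabla g|\int_0^1H_0H^{-2}dt\le4\big(2\delta\|\nabla^2g\|_\infty\big)^{1/2}.$$

Define $\Phi_1(x,t)$, periodic in $t$, by $\Phi_1(x,0)=0$ and

$$\partial_t\Phi_1=\Big(\frac{H_*}H-1\Big)\frac{\langle\nabla\phi,\nabla u\rangle}{|\nabla u|^2}.$$

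Then $J:=H(\nabla\phi+\partial_t\Phi_1\nabla u)=HP\nabla\phi+H_*(I-P)\nabla\phi$. In particular $\langle J,\nabla u\rangle$ does not depend on $t$, and

$$|J|^2/H\le g|P\nabla\phi|^2+4\delta|\nabla\phi|^2.\tag{4.13}$$

Let $R=\operatorname{div}_xJ+\partial_t(H\langle\nabla_x\Phi_1,\nabla u\rangle)$. Its mean over $t$ is

$$\bar R=\operatorname{div}\big((\delta+g)P\nabla\phi+H_*(I-P)\nabla\phi\big).$$

Choose $A_1$ so large that $\bar R=\operatorname{div}(gP\nabla\phi)+O(r)$ on $\operatorname{supp}g$, and that $\delta|\nabla\phi|^2$ and $\operatorname{div}(\delta\chi_3\nabla\phi)$ are $O(r)$.

Let $\Phi_2,\Phi_3$ be the periodic solutions, vanishing at $t=0$, of

$$|\nabla u|^2\partial_t(H\partial_t\Phi_2)=\bar R-R,\qquad|\nabla u|^2\partial_t(H\partial_t\Phi_3)=\langle x,\nabla u\rangle\,\partial_t\Phi_1 .$$

Both right sides have mean zero, so the solutions are obtained by two integrations. All three $\Phi_i$ vanish for $x\notin\operatorname{supp}g$. They are tame, with exponents which depend on $A_1$ but not on $A_2$. Set

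$$\hat\phi=\phi+N^{-1}\Phi_1(x,Nu)+N^{-2}\Phi_2(x,Nu),\qquad\phi_n=\hat\phi+s_n^{-1}N^{-2}\Phi_3(x,Nu).$$

Near $\operatorname{supp}g$ we have $h=H(x,Nu)$. Expand $\operatorname{div}(h\nabla\phi_n)$ in powers of $N$. The coefficient of $N$ is $\partial_t\langle J,\nabla u\rangle=0$. Choose $A_2$ so large that all the terms with a negative power of $N$ are $O(r)$. Then

$$\begin{aligned}
\operatorname{div}(h\nabla\phi_n)&=\bar R+s_n^{-1}\langle x,\nabla u\rangle\partial_t\Phi_1+O(r),\\
\langle x,\nabla\phi_n\rangle&=\langle x,\nabla\phi\rangle+\langle x,\nabla u\rangle\partial_t\Phi_1+O(r),\\
h|\nabla\phi_n|^2&=|J|^2/H+O(r).
\end{aligned}$$

Hence $s_n\operatorname{div}(h\nabla\phi_n)-\langle x,\nabla\phi_n\rangle=b_n^\phi+O(r)$ on $\operatorname{supp}g$. The same is true off $\operatorname{supp}g$, where $\phi_n=\phi$ and $h=\delta\chi_3$. By (4.6), $\phi_{n+1}-\phi_n=O(r/n)=O(r\tau_n)$. Finally, take $\gamma$ so large that the remainders in (4.4) and (4.5) are $O(r)$. This proves the first claim, and (4.13) gives its variance bound.

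For $\hat\phi$ the computation is the same, except that the term $\langle x,\nabla u\rangle\partial_t\Phi_1$ is not cancelled. It vanishes off $\operatorname{supp}g$. On $\operatorname{supp}g$, if $\phi$ is a coordinate, it is at most $|1-\theta v||x_2|=O(Lr^{1/2})=O(r^{1/3})$ in absolute value. ■

## 4.5 Proof of Proposition 4.4

As $r\to0$, the mass of the patch tends to $0$ and $n_*\to\infty$. If $\gamma>A_3$, then $|\nabla h|\le\sigma/\ell$ for small $r$. So (4.2) gives $\omega_h(t)\le C_d\beta\sigma\min\{1,t/\ell\}$. Now

$$\min\{1,t/\ell\}\log(1/t)\le\log(1/\ell)=\gamma L+O(1),\qquad\sigma L=800m^2T,$$

and the first assertion follows. For the other two we follow the orbit.

**Step 1: Arrival at the patch.** Whenever (4.8) holds, $|x_1|\le K|x_2|$ at $X_n$, and therefore

$$Kw\le-n^\alpha v(X_n)\le3Kw\exp(T).$$

Let $n_1$ be the first $n\ge n_0$ with $v(X_n)\ge-r-3r^2$. Let $\Gamma$ be the event that (4.8) holds for $n_0\le n\le n_1$. On $\Gamma$,

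$$n_-<n_1\le n_+,\qquad|X_{n_1}|=O(r),\qquad\log|x_2(X_{n_1})|=-L+O(1).\tag{4.14}$$

Enlarge $n_0$, independently of $r$, so that $(2K+1)\lambda_n\le Kwn^{-\alpha}/2$ for $n\ge n_0$. We claim that on $\Gamma$, the ball $B_{\lambda_n}(X_n)$ misses $\operatorname{supp}h$ for $n_0\le n<n_1$. If $v(X_n)\le-4r$, then $v\le v(X_n)/2\le-2r$ on this ball. Otherwise $n^{-\alpha}=O(r)$, so $\lambda_n=o(r^2)$ and $v<-r-2r^2$ on the ball. In both cases (4.12) applies.

Thus $\Gamma$ has the same conditional probability given $X_{n_0}$ for the old and the new process. The law of $X_{n_0}$ changes by $o(1)$. So $\liminf_{r\to0}\mathcal P(\Gamma)>1-\epsilon$ for the new process. It remains to prove the required behavior with probability $1-o(1)$, conditionally on $\Gamma$.

**Step 2: The student stays between the side walls.** Let $\varsigma$ be the first $n\ge n_1$ at which $|x_2|\notin[r^2,r^{1/2}]$, or $|X_n|>1-\iota$, or $n=n_*$. Before $\varsigma$ we have $\chi_2=1$ and $\chi_2'=0$. By (4.10) and (4.11), and since $\sigma\theta=4m$,

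$$b_n^{\Psi(v)}=s_n\sigma(\chi_1\Psi')'+(4ms_n\chi_1-v)\Psi',\qquad b_n^u=\theta v-1,\qquad b_n^{x_j}=-x_j\quad(j\ge3).\tag{4.15}$$

In particular,

$$b_n^v\ge0\ \text{ if }v\le m,\qquad b_n^v\ge m\ \text{ if }0\le v\le m,\qquad b_n^v<0\ \text{ if }v\ge m+\iota.\tag{4.16}$$

For $\phi\in\{v,u,x_3,\dots,x_d\}$ we have $g|P\nabla\phi|^2=O(\sigma)$. By Lemma 4.5, (4.9) and Doob's inequality, with probability $1-o(1)$ all these functions satisfy

$$\Big|\phi(X_n)-\phi(X_k)-\sum_{j=k}^{n-1}\tau_jb_j^\phi(X_j)\Big|\le\sigma^{1/3},\qquad n_1\le k\le n\le\varsigma.\tag{4.17}$$

Their single increments are $o(\sigma)$. Apply (4.17) from the last crossing of the relevant level, or from $n_1$ if there is none. The signs of the drifts give, for $n_1\le n\le\varsigma$,

$$-2\sigma^{1/3}\le v\le m+\iota+2\sigma^{1/3},\qquad|x_j|\le2\sigma^{1/3}\quad(j\ge3).\tag{4.18}$$

Consequently, $\log|x_2|=u+\theta v$ differs from its value at $n_1$ by at most

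$$21T(2m\theta+1)+2m\theta+O(1)\le44mT\theta+O(1)\le L/4 .$$

By (4.14), $r^{3/2}\le|x_2|\le r^{2/3}$. Hence $x_1=v+o(1)$ and $|X_n|\le m+2\iota<1-\iota$. These bounds hold at time $\varsigma$ too, so $\varsigma=n_*$.

**Step 3: The student is carried to $z$.** Let $n_2$ be the first $n\ge n_1$ at which $v\ge\sigma^{1/4}$ or $n=\varsigma$. The function $\chi_1\psi'=\chi_1/(r+m\chi_1)$ is nondecreasing on $(-\infty,m]$. So for $v\le\sigma^{1/4}$, (4.15) gives

$$b_n^{\psi(v)}\ge\frac{2m\chi_1-v}{r+m\chi_1}\ge1 .$$

The last inequality holds because either $-v\ge r$, or $\chi_1=1$ and $v\le m-r$. By Lemma 4.5 and optional stopping,

$$(1-o(1))\,\mathbb E\Big(\sum_{n_1\le n<n_2}\tau_n\,\Big|\,\Gamma\Big)\le\psi(2\sigma^{1/4})-\psi(-r-3r^2)+O(r)\le3r+\frac{r+2\sigma^{1/4}}m+O(r).$$

The right side tends to $0$. So with probability $1-o(1)$ the sum is at most $1$ and (4.17) holds. On this event (4.9) gives $\sum_{n_2\le n<n_*}\tau_n\ge1$. Thus $n_2<\varsigma$, and $v(X_{n_2})\ge\sigma^{1/4}$.

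Since $\sigma^{1/3}=o(\sigma^{1/4})$, (4.16) and (4.17) keep $v$ positive from $n_2$ to $n_*$. If $v$ exceeds $m$ during this time, they give $v(X_{n_*})\ge m-2\sigma^{1/3}$. If it does not, its drift is at least $m$ throughout, and the same bound follows. Together with (4.18), this yields

$$|X_{n_*}-z|\le2\iota,\tag{4.19}$$

which proves the second assertion.

**Step 4: The patch stops acting.** Assume that $m\le1/2$. We use Lemma 4.1 with $k=n_*$. By (4.6), $s_n\le2d^{3/2}(n/k)^{-\gamma\alpha}$. Put $n_3=\lfloor kr^{-1/(32\alpha)}\rfloor$, so that $\Pi_n\le2r^{-1/8}$ for $n\le n_3$. Define

$$Y_n=(\hat x_1,\dots,\hat x_d)(X_n)\quad(k\le n\le n_3),\qquad Y_n=X_n+\frac{\Pi_{n_3}}{\Pi_n}(Y_{n_3}-X_{n_3})\quad(n\ge n_3).$$

Then $\Pi_n|Y_n-X_n|=o(1)$ uniformly in $n$. Let $\varsigma'$ be the first $n\ge k$ at which either $|X_n|>0.9$, or $n\le n_3$ and $x_1<r^{1/4}$.

At points of $\operatorname{supp}g$ with $x_1\ge r^{1/4}$ we have $v>0$, so $\chi_1'(v)=O(1)$. By (4.11), $\operatorname{div}(gPe_j)=0$ for $j\ge3$. For $j=1,2$,

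$$\operatorname{div}(gPe_j)=\sigma\operatorname{div}(\chi_1\chi_2Z_jZ)=\sigma\theta\chi_1\big(\chi_2+|x_2|\chi_2'\big)Z_j+o(1).$$

This is at most an absolute constant times $m$. So for $n<n_3$, Lemma 4.5 allows us to take

$$\eta_n=C_dm(n/k)^{-\gamma\alpha}+O(r^{1/3}),\qquad\eta_n'=O\big(\sigma(n/k)^{-\gamma\alpha}+r\big),$$

where $C_d$ does not depend on $\gamma$.

For $n\ge n_3$ we have $Y_{n+1}-(1-\tau_n)Y_n=X_{n+1}-(1-\tau_n)X_n$. Applying (4.4) and (4.5) to the coordinates themselves, and using (4.12), we may take $\eta_n,\eta_n'=O(r^{-A_3}(n/k)^{-\gamma\alpha})$.

For $\gamma>64A_3$, (4.7) now gives $\Sigma(\eta')=o(1)$ and

$$\Sigma(\eta)\le25C_dm/\gamma+O(r^{1/12})+O(r^{\gamma/64-A_3}).$$

If $\gamma>100C_d$, this is at most $m/4$ for small $r$. By Lemma 4.1 and (4.19), with probability $1-o(1)$,

$$|\Pi_nX_n-z|\le m/2\qquad(k\le n\le\varsigma').$$

On this event $|X_n|\le3/4$, and $x_1\ge mr^{1/8}/4>r^{1/4}$ for $n\le n_3$. Hence $\varsigma'=\infty$. By the last claim of Lemma 4.1, all $n\ge k$ satisfy

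$$\tfrac m2\exp(-5)\le(n/k)^\alpha\langle X_n,e_1\rangle\le(n/k)^\alpha|X_n|\le\tfrac{3m}2\exp(5).$$

Since $3\exp(10)\le\exp(12)$, this is property $\mathsf S(e_1,12,\epsilon)$. ■

# 5 Discussion

The closest earlier result is Theorem 3.1 of Mendelson (2001). Its proof shows that the mean step points along $\nabla f$, as in the stochastic approximation schemes of Kushner and Yin (1997). Formula (2.1) shows what nesting contributes. It makes $D(x,x+\zeta)$ even in $\zeta$ up to second order, so that $D$ drops out of the mean step. In general $D$ is only symmetric in its two arguments. It then adds a diffusion in divergence form, about which the global error says nothing.

The dependence on $D$ comes from the rule of moving only when the new state is judged better than the current one. The Kiefer–Wolfowitz scheme is linear in the observed losses, so its mean step depends on $f$ alone. Rásonyi and Tikosi (2023) analyze that scheme for discontinuous losses. Recent guarantees for noisy comparison-based search use smooth sample losses or large batches (Chayti, El Bakkali El Kadi, Saadi and Jaggi (2025)), or growing sample sizes and an acceptance threshold (Zhou and Spall (2026)). They do not cover process (2.2), which uses a single 0-1 answer per step.

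The scale $1/\log n$ in Theorem 2.3 is familiar from simulated annealing (Hajek (1988)), with $\omega(\lambda_n)/\beta$ in the role of the temperature. There, however, a large constant in front of $1/\log n$ ensures convergence in probability. In Theorem 2.2 a large constant allows the student to be near the worst state, at deterministic times, with probability tending to $1$.

Several of our tools are classical. The exponential weight in Lemma 3.2 is the method of Davies (1987), which was developed for symmetric Markov kernels by Carlen, Kusuoka and Stroock (1987). The supermartingale in Lemma 3.3 is the Snell envelope of optimal stopping. The correctors in Lemma 4.5 come from periodic homogenization. The drift toward the wide end of a channel is the entropic effect described by Zwanzig (1992). What we add is that a 0-1 error function can produce this drift without any change in the global error, and that the accuracy the student has already gained is enough to sustain it.

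# 6 Concluding remarks

Theorem 2.2 concerns dimensions $d\ge2$ and one schedule, $\lambda_n=bn^{-1/(d+2)}$ with a particular $b$. We do not know whether convergence in probability can fail when $d=1$. Nor do we know this for the schedules $n^{-s}$ with $1/(d+3)<s<1/(d+2)$.

The best student in the example has positive error, as Mendelson's theorem permits. If $f(o)=1$, then $D(x,y)\le\mathbb E_g(x)+\mathbb E_g(y)$, which excludes our patches near $o$. Theorem 2.3 still applies in that case, but we have not shown that it is sharp there.

Finally, the failure has a simple remedy. By Theorem 2.3(a), the weighted average $\sum_{i\le n}\rho_iX_i/\sum_{i\le n}\rho_i$ converges almost surely to the best student under Assumption 2.1 alone, whatever the modulus $\omega$ may be.
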